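\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Identifiability of Time-dependent Frailty in Bivariate Competing Risks Data: Gamma and Log-normal Processes with Unknown Resolvent-positive Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Most identifiability results for frailty models assume that frailty is fixed for life. We let it be a stochastic process indexed by time and cause of failure, whose kernel is continuous but has no parametric form. The cumulative baseline cause-specific hazards are unspecified strictly increasing functions, and there are no covariates. We prove that paired failure times and causes identify the baseline hazards and the whole law of a shared Gamma frailty process, within the class of kernels with non-negative resolvents. This is the standard condition under which the process exists for every value of its variance. In particular, the joint law of the dependent latent failure times is identified. An example shows that some condition on the kernel is needed. In a correlated Gamma model, we identify the baseline hazards, the shared process and the initial frailty variances and correlation. Here the individual components may have arbitrary mean-square continuous dynamics, subject to a constant mean and a covariance condition at time zero. Finally, we prove identifiability and local Lipschitz stability for a shared Log-normal process whose kernel has non-negative resolvents up to signs and a positive diagonal. The same holds among stationary kernels, and for any continuous kernel when failures are rare enough.

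\section{Introduction}

Frailty models explain the association between the failure times of twins, or of paired organs, by unobserved factors that multiply the hazards. With competing risks there may be one factor for each cause (Bandeen-Roche and Liang, 2002). Ghosh et al.\ (2024) ask when such models are identifiable if the baseline cause-specific hazards are non-parametric, and they study four time-constant Gamma frailties. Other results for time-constant frailty are due to Oakes (1989), Honor\'e (1993) and Iachine (2004) for a single cause, and to Abbring and van den Berg (2003) for shared frailty with competing risks.

There is little reason to expect the same factor to act at age forty and at age eighty. Many models therefore let frailty change over time. See Woodbury and Manton (1977), Paik et al.\ (1994), Yau and McGilchrist (1998), Henderson and Shimakura (2003) and Gjessing et al.\ (2003). Gorfine and Hsu (2011) formulate a time-dependent frailty model for clustered competing risks. Unrelated individuals cannot distinguish fixed from changing frailty (Yashin et al., 1994), nor can they reveal dependence between competing risks (Tsiatis, 1975). Whether pairs can do so is much less clear, and Ghosh et al.\ (2024) set the time-dependent case aside as nearly intractable.

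The closest results known to us concern frailty driven by a L\'evy process. See Begun and Yashin (2019) for pairs and Botosaru (2020) for single durations with covariates. In those models the serial dependence is prescribed by the independence of the increments. We treat the dependence as an unknown function of two times and two causes. If every point of a Cox process were observed, this function could be read from the pair correlation (M{\o}ller et al., 1998; McCullagh and M{\o}ller, 2006). In survival data each individual is lost at the first failure. What we see at times $(s,t)$ is a covariance among survivors, and the selection of survivors depends on the unknown function over the entire past.

We show that this selection can be undone for Gamma and Log-normal frailty processes with resolvent-positive kernels (Definition 2), over a follow-up period of any length. The proofs advance through time in thin layers, as in the layer-stripping methods of inverse problems. At each step, the covariance between the new layer and the past solves an integral equation whose operator need not be small. We invert it by a Riccati identity in the Gamma case and by a correlation inequality in the Log-normal case. As special cases we obtain the four theorems stated by Ghosh et al.\ (2024), whose original proofs have a gap (see the end of Section 5).

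Section 2 sets up the model and the tools. Section 3 gives a non-identifiable Gamma model with a general kernel. Sections 4 and 5 treat shared and correlated Gamma processes, and Section 6 treats the shared Log-normal process. Section 7 discusses the scope of the results.

\section{Modeling}

Let $T_k$ be the failure time and $J_k\in\{1,\dots,L\}$ the cause of failure of the $k$th individual, $k=1,2$. Fix a follow-up time $0<\tau<\infty$, and put $\T_a=[0,a]\times\{1,\dots,L\}$ and $\T=\T_\tau$. Points of $\T$ are written
$$x=(s,i),\qquad y=(t,j),\qquad z=(r,l),$$
and $dx$ is Lebesgue measure times counting measure. The symbol $\|\cdot\|$ denotes the supremum norm of a function or the total variation norm of a measure. A subscript $a$ restricts the supremum to $\T_a$ or $\T_a^2$.

The frailties $\epsilon^{(1)},\epsilon^{(2)}$ are non-negative, measurable, mean-square continuous processes on $\T$ with mean one. Given both processes, the two individuals are independent, with cause-specific hazards
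\begin{equation}\label{model}
\lambda^{(k)}_i(s\mid\epsilon^{(k)})=h^{(k)}(x)\,\epsilon^{(k)}(x).
\end{equation}
The baseline hazards belong to the class $\mathcal H$ of non-negative integrable functions on $\T$ for which every $H_i(s)=\int_0^s h(r,i)\,dr$ is strictly increasing. Hazards that agree almost everywhere are regarded as equal.

\begin{definition}
Two models of the form (\ref{model}) are equivalent if they have the same joint sub-distribution functions $P[T_1\le s,T_2\le t,J_1=i,J_2=j]$ and the same marginal sub-distribution functions, for all times up to $\tau$. A quantity is identifiable within a family if equivalent members of the family give it the same value.
\end{definition}

Quantities belonging to a second model carry a tilde. Let
$$Z_{s,t}=\int_{\T_s}h^{(1)}\epsilon^{(1)}dz+\int_{\T_t}h^{(2)}\epsilon^{(2)}dz .$$
The joint survival function is $S(s,t)=\E e^{-Z_{s,t}}$. For a function $V$ of the frailties, $\E_{s,t}V=\E[Ve^{-Z_{s,t}}]/S(s,t)$ is its expectation given $T_1>s$ and $T_2>t$. Define
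\begin{align*}
m_1(x)&=\E_{s,0}\,\epsilon^{(1)}(x), & m_2(y)&=\E_{0,t}\,\epsilon^{(2)}(y),\\
\Gamma(x,y)&=\Cov_{s,t}\big(\epsilon^{(1)}(x),\epsilon^{(2)}(y)\big), &
\theta(x,y)&=\frac{\E_{s,t}[\epsilon^{(1)}(x)\epsilon^{(2)}(y)]}{\E_{s,t}\epsilon^{(1)}(x)\;\E_{s,t}\epsilon^{(2)}(y)} .
\end{align*}
These functions are continuous, $m_k>0$, and $m_k=1$ on $\T_0$. The product $h^{(k)}m_k$ is the marginal cause-specific hazard, and $\theta$ is the cause-specific cross-ratio of Bandeen-Roche and Liang (2002).

\begin{lemma}\label{obs}
For two equivalent models there are continuous functions $v_1,v_2$, vanishing on $\T_0$, such that $\tilde h^{(k)}=e^{v_k}h^{(k)}$ and, everywhere,
$$m_k=e^{v_k}\tilde m_k,\qquad \Gamma(x,y)=e^{v_1(x)+v_2(y)}\,\tilde\Gamma(x,y),\qquad \theta=\tilde\theta .$$
\end{lemma}

\begin{proof}
The sub-distribution functions determine $S$ and the probabilities $P[T_1\le s,J_1=i,T_2>t]$ and $P[T_1>s,T_2\le t,J_2=j]$. By differentiation they determine, almost everywhere, $h^{(k)}m_k$ and
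$$h^{(1)}(x)\E_{s,t}\epsilon^{(1)}(x),\qquad h^{(2)}(y)\E_{s,t}\epsilon^{(2)}(y),\qquad h^{(1)}(x)h^{(2)}(y)\E_{s,t}[\epsilon^{(1)}(x)\epsilon^{(2)}(y)].$$
Take $v_k=\log(m_k/\tilde m_k)$. Then $\tilde h^{(k)}=e^{v_k}h^{(k)}$, and the last two identities hold almost everywhere on $\{h^{(1)}(x)h^{(2)}(y)>0\}$. This set meets every non-empty open set in positive measure, so the identities hold everywhere by continuity.
\end{proof}

A \emph{kernel} is a continuous covariance function $K$ on $\T$. It is a \emph{correlation kernel}, usually written $R$, if its diagonal is one. Write $K(x,y)=\langle e_x,e_y\rangle$ for vectors $e_x$ in a real Hilbert space. For a finite non-negative measure $\mu$, define the trace class operator $A_\mu=\int e_z\otimes e_z\,\mu(dz)$ and the resolvent kernel
$$K_\mu(x,y)=\langle e_x,(I+A_\mu)^{-1}e_y\rangle .$$
Given two finite absolutely continuous measures $\mu^{(1)},\mu^{(2)}$ on $\T$, we write
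$$\mu_{p,q}=\mu^{(1)}|_{\T_p}+\mu^{(2)}|_{\T_q},\qquad \bar\mu=\mu_{\tau,\tau},\qquad \omega(\eta)=\sup_{b-a\le\eta}\bar\mu(\T_b\setminus\T_a).$$
Note that $\omega(0+)=0$. Identity (\ref{riccati}) below is the classical Bellman--Krein equation (see Bellman, 1957).

\begin{lemma}
For every kernel, all $x,y\in\T$ and all $p,q\in[0,\tau]$,
\begin{align}
K_\mu(x,y)&=K_\nu(x,y)-\int K_\nu(x,z)K_\mu(z,y)\,(\mu-\nu)(dz),\label{resolvent}\\
K_{\mu_{p,q}}(x,y)&=K_{\mu_{0,q}}(x,y)-\int_{\T_p}K_{\mu_{r,q}}(x,z)K_{\mu_{r,q}}(z,y)\,\mu^{(1)}(dz),\label{riccati}
\end{align}
where $r$ is the time coordinate of $z$. The analogue of (\ref{riccati}) holds in $q$. For correlation kernels $|R_\mu|\le1$ and, if $\mu,\tilde\mu$ are carried by $\T_a$,
\begin{equation}\label{lip}
\|R_\mu-\tilde R_{\tilde\mu}\|_a\le(1+\|\mu\|)^2\|R-\tilde R\|_a+\|\mu-\tilde\mu\| .
\end{equation}
\end{lemma}

\begin{proof}
Equation (\ref{resolvent}) is the formula for the difference of two inverses. Equation (\ref{riccati}) follows by differentiating the absolutely continuous function $r\mapsto(I+A_{\mu_{r,q}})^{-1}$. The bound $|R_\mu|\le1$ holds because $A_\mu\ge0$. In operator notation, (\ref{resolvent}) gives $R_\mu=(I-R_\mu\mu)R$ and $\tilde R_\mu=\tilde R(I-\mu\tilde R_\mu)$. Hence
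$$R_\mu-\tilde R_\mu=(I-R_\mu\mu)(R-\tilde R)(I-\mu\tilde R_\mu).$$
This gives the first term of (\ref{lip}). The second comes from applying (\ref{resolvent}) to $\tilde R_\mu-\tilde R_{\tilde\mu}$.
\end{proof}

\begin{definition}
A kernel $K$ is resolvent-positive if $K_\mu\ge0$ on $\T^2$ for every finite non-negative measure $\mu$.
\end{definition}

The constant kernel is resolvent-positive, since $R_\mu=1/(1+\|\mu\|)$. For a large family of examples, take any bounded measurable $B\ge0$ on $\T^2$, and let $K$ be the reproducing kernel of the squared norm
$$\mathcal E(f)=\int_\T(\dot f^2+f^2)\,dx+\iint B(x,y)\{f(x)-f(y)\}^2dx\,dy ,$$
where the dot is the time derivative. Then $K_\mu(\cdot,x)$ is the unique minimizer of $\mathcal E(f)+\int f^2d\mu-2f(x)$. Replacing $f$ by $|f|$ does not increase this expression, so $K_\mu\ge0$. The property survives normalization to unit diagonal. The class is therefore indexed by at least a free function of two times and two causes. It imposes neither stationarity nor a Markov property.

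A non-negative measurable process $Y$ is a \emph{Gamma process} with shape $\kappa$ and kernel $K$ if
\begin{equation}\label{laplace}
\E\exp\Big(-\int Y\,d\mu\Big)=\det(I+A_\mu)^{-\kappa}
\end{equation}
for every finite $\mu\ge0$. It is also called a permanental process, and should not be confused with the Gamma subordinator. For $\kappa=1/2$ and any kernel, one may take $Y=X^2/2$ with $X$ centered Gaussian of covariance $K$. For a resolvent-positive kernel the process exists for every $\kappa>0$ (Vere-Jones, 1997). Conversely, a strictly positive definite kernel that can be combined with every shape is resolvent-positive up to changes of sign, which do not affect (\ref{laplace}). See Griffiths (1984), Bapat (1989) and Eisenbaum and Kaspi (2006). We shall not use this converse, but it shows that Definition 2 is natural when the frailty variance is a free parameter.

Add two atoms to $\mu$ in (\ref{laplace}) and differentiate with respect to their masses. This shows that, under the probability with density proportional to $\exp(-\int Yd\mu)$,
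\begin{equation}\label{moments}
\E\,Y(x)=\kappa K_\mu(x,x),\qquad \Cov(Y(x),Y(y))=\kappa K_\mu(x,y)^2 .
\end{equation}
Under the original probability, a correlation kernel $R$ gives Gamma$(\kappa,1)$ marginals and correlation function $R^2$.

The last tool carries an estimate forward in time. In its applications, $\delta(a)$ and $\Delta(a)$ measure the discrepancies up to time $a$ in the parameters and in the data, respectively.

\begin{lemma}\label{cont}
Let $\delta,\Delta$ be non-negative and non-decreasing on $[0,\tau]$, with $\delta$ continuous. Suppose that, for some $C\ge1$ and $\eta_0>0$, we have $\delta(0)\le C\Delta(0)$ and
\begin{equation}\label{step}
\delta(b)\le C\big\{\Delta(b)+\delta(a)+[\omega(b-a)+\delta(b)]\,\delta(b)\big\}
\end{equation}
whenever $0\le b-a\le\eta_0$ and $\delta(b)\le1$. Then there is $C'$, depending only on $C,\eta_0,\omega$ and $\tau$, such that $\delta(c)\le C'\Delta(c)$ for every $c$ with $\Delta(c)\le1/C'$.
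\end{lemma}

\begin{proof}
Choose $n$ with $\tau/n\le\eta_0$ and $\omega(\tau/n)\le1/(4C)$, and put $C'=2(4C)^{n+2}$. If $\Delta(c)\le1/C'$, then $\delta(0)<1/(4C)$. Let $c^*$ be the largest time in $[0,c]$ with $\delta(c^*)\le1/(4C)$, and divide $[0,c^*]$ into $n$ equal intervals. On each of them (\ref{step}) gives $\delta(b)\le2C\{\Delta(c)+\delta(a)\}$. Hence $\delta(c^*)\le(4C)^{n+1}\Delta(c)<1/(4C)$, and continuity forces $c^*=c$.
\end{proof}

When verifying (\ref{step}), we write $U\approx V$ if $|U-V|$ is at most a constant times the expression in braces. Such constants, and those denoted by $C$, may depend on the first model. They do not depend on the second model, on $a$ and $b$, or on the points considered.

\section{A non-identifiable model}

Some assumption on the frailty distribution is unavoidable. As a shared variant of the Dirichlet example of Ghosh et al.\ (2024), take two causes with baseline hazards $1/2$ and shared frailties $2U$ and $2(1-U)$, where $0<U<1$ and $\E U=1/2$. The law of the pair depends only on $\E U^2$, whereas the net survival function of the first cause is $\E e^{-Ut}$. We now show that the Gamma assumption alone is not enough either.

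\begin{theorem}\label{nonid}
Let $L=3$ and $\tau=1$. There are two equivalent models, each with a shared frailty equal to twice a Gamma process of shape $1/2$ with a correlation kernel, whose frailty processes have different laws.
\end{theorem}

\begin{proof}
Let $K$ be a kernel with positive diagonal and $X$ a centered Gaussian process with covariance $K$. Give both individuals the conditional hazards $X(x)^2/2$. This is a model of the stated kind, with $h^{(k)}(x)=K(x,x)/2$ and $\epsilon(x)=X(x)^2/K(x,x)$.

Take $\mu^{(1)}=\mu^{(2)}=dx$ and put $G(x,y)=K_{\mu_{s,t}}(x,y)$. By (\ref{moments}), the conditional hazards at $x$ and $y$ have covariance $G(x,y)^2/2$ under $\E_{s,t}$, and the one at $x$ has mean $K_{\mu_{s,t}}(x,x)/2$. By (\ref{riccati}),
$$K_{\mu_{s,t}}(x,x)=G(x,x)-\int_s^t\sum_lG(x,(r,l))^2\,dr ,\qquad G(x,x)\ge0,$$
and similarly at $y$. The means determine the partial derivatives of $\log S$, and hence $S$. Together with the covariance they determine all sub-densities. Thus the law of the data depends on $K$ only through $|G|$.

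Let $M^\pm$ be the $3\times3$ correlation matrices with $M^\pm_{12}=M^\pm_{13}=1/3$ and $M^\pm_{23}=\pm1/3$. Their eigenvalues are at least $1/3$. For small $\eta>0$, we construct kernels $K^\pm$ for which $G$ equals
$$G^\pm(x,y)=\eta\,(1+s\wedge t)\,M^\pm_{ij}.$$
For a Lipschitz function $P$ on $\T^2$, let $|P|_1$ be the largest of the essential supremum norms of $P,\partial_sP,\partial_tP$. Let $|P|_2$ also include that of the distributional derivative $\partial_s\partial_tP$. For small $K$, iteration of (\ref{resolvent}) gives $G=K+N(K)$, where
$$N(K)(x,y)=\sum_{n\ge1}(-1)^n\int K(x,z_1)K(z_1,z_2)\cdots K(z_n,y)\prod_{m=1}^n\mu_{s,t}(dz_m).$$
This series makes sense for every small symmetric Lipschitz function $K$. Its $n$th term is a sum of $6^n$ integrals over boxes whose sides are $[0,s]$ or $[0,t]$. The derivative $\partial_s$ acts on the first factor or on an upper limit, and $\partial_t$ acts on the last factor or on an upper limit. No factor is differentiated twice. So, as a multilinear function of its $n+1$ factors, the $n$th term has norm at most $(n+1)^26^n$ from $|\cdot|_1$ to $|\cdot|_2$. This is immediate for smooth factors and follows in general by approximation. Consequently, near zero,
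$$|N(K)-N(K')|_2\le C(|K|_1+|K'|_1)\,|K-K'|_1 .$$
For small $\eta$, the map $K\mapsto G^\pm-N(K)$ is therefore a contraction of the set of symmetric functions with $|K|_1\le3\eta$. Its fixed point is $K^\pm=G^\pm+P^\pm$, with $|P^\pm|_2\le C\eta^2$.

It remains to check that $K^\pm$ is a covariance function. For a finitely supported signed measure $\nu=(\nu_1,\nu_2,\nu_3)$ on $\T$, put
$$q(\nu)=\sum_i\Big\{\nu_i([0,1])^2+\int_0^1\nu_i((r,1])^2dr\Big\}.$$
Then $\iint G^\pm d\nu\,d\nu\ge\eta\,q(\nu)/3$. Integration by parts in each time variable gives $|\iint P^\pm d\nu\,d\nu|\le C\eta^2q(\nu)$. Hence $K^\pm$ is a kernel with positive diagonal when $\eta$ is small.

The two models are equivalent because $|G^+|=|G^-|$. At time zero $K^\pm=\eta M^\pm$, so $\E[\epsilon(0,1)\epsilon(0,2)\epsilon(0,3)]=5/3\pm8/27$. The frailty laws are different.
\end{proof}

\section{Shared time-dependent Gamma frailty model}

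In this model the two individuals have the same frailty path, but their baseline hazards may differ. The causes are divided into known groups, and different groups have independent frailties. Within a group,
\begin{equation}\label{shared}
\epsilon^{(1)}(x)=\epsilon^{(2)}(x)=\sigma^2Y(x),
\end{equation}
where $Y$ is a Gamma process with shape $1/\sigma^2$ and correlation kernel $R$. Each group has its own $\sigma>0$ and $R$. One group containing all causes leaves the dependence between causes to the unknown kernel. With $R\equiv1$, one group gives the shared model of Ghosh et al.\ (2024), and $L$ groups give their shared cause-specific model.

The groups remain independent under $\E_{s,t}$, so the restrictions of $m_k$ and $\Gamma$ to a group involve only that group. Our proofs use only these restrictions, and we write them for a single group. Put $\mu^{(k)}=\sigma^2h^{(k)}dx$. By (\ref{moments}),
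\begin{equation}\label{G}
\Gamma=\sigma^2G^2,\qquad\text{where}\qquad G(x,y)=R_{\mu_{s,t}}(x,y).
\end{equation}
The measure in the definition of $G$ changes with its arguments.

\begin{theorem}\label{thmshared}
Within the family (\ref{shared}) with baseline hazards in $\mathcal H$ and resolvent-positive correlation kernels, the baseline hazards and the parameters $\sigma$ and $R$ of every group are identifiable. Hence so is the law of the frailty process.
\end{theorem}

The main step is the following proposition, which needs no positivity.

\begin{proposition}\label{core}
Let $R,\tilde R$ be correlation kernels and $\mu^{(1)},\mu^{(2)}$ finite absolutely continuous measures. Let $\tilde\mu^{(k)}=e^{v_k}\mu^{(k)}$ with $v_k$ continuous, and $u_k=e^{v_k/2}$. Define $G$ from $(R,\mu)$ and $\tilde G$ from $(\tilde R,\tilde\mu)$ as in (\ref{G}), and put
\begin{align*}
\delta(a)&=\|R-\tilde R\|_a+\|v_1\|_a+\|v_2\|_a,\\
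\Delta(a)&=\sup_{x,y\in\T_a}|G(x,y)-u_1(x)u_2(y)\tilde G(x,y)|+\|v_1\|_0+\|v_2\|_0 .
\end{align*}
There is $C'$, depending only on $R,\mu^{(1)},\mu^{(2)}$, such that $\delta(c)\le C'\Delta(c)$ whenever $\Delta(c)\le1/C'$.
\end{proposition}

\begin{proof}
We apply Lemma \ref{cont}. On $\T_0^2$ we have $G=R$ and $\tilde G=\tilde R$, so $\delta(0)\le C\Delta(0)$. Choose $\eta_0$ such that $R((s,j),(t,j))\ge1/2$ when $|s-t|\le\eta_0$. Let $0\le b-a\le\eta_0$ and $\delta(b)\le1$. We must show that $\delta(b)\approx0$.

\emph{Step 1: removing the selection after time $a$.} For $x,y\in\T_b$, put $\nu=\mu_{s\wedge a,t\wedge a}$ and $\tilde\nu=\tilde\mu_{s\wedge a,t\wedge a}$. By (\ref{resolvent}), $G(x,y)=R_\nu(x,y)-I_0$, where
$$I_0=\int R_\nu(x,z)R_{\mu_{s,t}}(z,y)\,(\mu_{s,t}-\nu)(dz).$$
Define $\tilde I_0$ in the same way. The measure in $I_0$ has mass at most $\omega(b-a)$. It differs from the measure in $\tilde I_0$ by at most $C\omega(b-a)\delta(b)$ in total variation. By (\ref{lip}), the integrands differ by at most $C\delta(b)$. Also $|u_k-1|\le C\delta(b)$ on $\T_b$. Hence
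\begin{multline}\label{layer}
\Big|\big\{G(x,y)-u_1(x)u_2(y)\tilde G(x,y)\big\}-\big\{R_\nu(x,y)-u_1(x)u_2(y)\tilde R_{\tilde\nu}(x,y)\big\}\Big|\\
\le C\omega(b-a)\delta(b).
\end{multline}
Since $\|\nu-\tilde\nu\|\le C\delta(a)$, it follows that
\begin{equation}\label{frozen}
R_\nu(x,y)\approx u_1(x)u_2(y)\tilde R_\nu(x,y),\qquad \nu=\mu_{s\wedge a,t\wedge a},\quad x,y\in\T_b .
\end{equation}

\emph{Step 2: the new layer against the past.} Fix $y=(t,j)$ with $a\le t\le b$. For $p\le a$ and $x\in\T_a$, put
$$\phi_p(x)=R_{\mu_{p,a}}(x,y)-u_2(y)\tilde R_{\mu_{p,a}}(x,y).$$
As $u_1\approx1$ on $\T_a$, (\ref{frozen}) says that $\phi_s(x)\approx0$ for every $x=(s,i)\in\T_a$. Apply (\ref{riccati}) to both $R$ and $\tilde R$ with the measures $\mu_{p,a}$. By (\ref{lip}), $\tilde R_{\mu_{p,a}}\approx R_{\mu_{p,a}}$ on $\T_a^2$. Therefore
$$\phi_0(x)\approx\phi_s(x)+\int_{\T_s}R_{\mu_{r,a}}(x,z)\,\phi_r(z)\,\mu^{(1)}(dz).$$
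On the right, the index of each $\phi$ is the time coordinate of its argument. So $\phi_0\approx0$ on $\T_a$. Next, (\ref{resolvent}) gives
$$R(x,y)=R_{\mu_{0,a}}(x,y)+\int R(x,z)R_{\mu_{0,a}}(z,y)\,\mu_{0,a}(dz),$$
and the same holds for $\tilde R$. Since $\tilde R\approx R$ on $\T_a^2$,
$$R(x,y)-u_2(y)\tilde R(x,y)\approx\phi_0(x)+\int R(x,z)\phi_0(z)\,\mu_{0,a}(dz)\approx0 .$$
The two individuals may be interchanged in this argument. By the symmetry of the kernels, we obtain
\begin{equation}\label{row}
R(x,y)\approx u_k(y)\tilde R(x,y),\qquad x\in\T_a,\quad a\le t\le b,\quad k=1,2 .
\end{equation}
In particular, $u_1(y)R(x,y)\approx u_2(y)R(x,y)$. Taking $x=(a,j)$, for which $R(x,y)\ge1/2$, gives $u_1(y)\approx u_2(y)$.

\emph{Step 3: the new layer against itself.} Let $s,t\in[a,b]$, so that $\nu=\mu_{a,a}$. Two applications of (\ref{resolvent}) give
$$R_\nu(x,y)=R(x,y)-\int R(x,z)R(z,y)\,\nu(dz)+\iint R(x,z)R_\nu(z,w)R(w,y)\,\nu(dz)\nu(dw).$$
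Subtract $u_1(x)u_2(y)$ times the same identity for $\tilde R$. The left side is then $\approx0$ by (\ref{frozen}). The differences of the integrals are $\approx0$ by (\ref{row}) and (\ref{lip}). Hence
\begin{equation}\label{corner}
R(x,y)\approx u_1(x)u_2(y)\tilde R(x,y),\qquad s,t\in[a,b].
\end{equation}
With $x=y$ this gives $u_1(y)u_2(y)\approx1$. Since $u_1(y)\approx u_2(y)$, we get $u_k(y)^2\approx1$, and so $v_k(y)\approx0$. Now (\ref{row}) and (\ref{corner}) give $R\approx\tilde R$ on $\T_b^2$. Thus $\delta(b)\approx0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmshared}]
Take two equivalent models, with $v_k$ as in Lemma \ref{obs}. At $x=y\in\T_0$, that lemma and (\ref{G}) give $\sigma=\tilde\sigma$. Thus $\tilde\mu^{(k)}=e^{v_k}\mu^{(k)}$ and $G(x,y)^2=\{u_1(x)u_2(y)\tilde G(x,y)\}^2$. Both $G$ and $\tilde G$ are non-negative, so $\Delta(\tau)=0$. Proposition \ref{core} gives $R=\tilde R$ and $v_1=v_2=0$.
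\end{proof}

As usual, let the latent failure times be independent given the frailty, with hazards (\ref{model}). Their joint survival function is
\begin{equation}\label{latent}
\E\exp\Big(-\sum_{k=1}^2\sum_{l=1}^L\int_0^{t_{kl}}h^{(k)}(r,l)\,\epsilon^{(k)}(r,l)\,dr\Big).
\end{equation}
By Theorem \ref{thmshared}, it is identifiable for all $t_{kl}\le\tau$. This includes the net survival function of each cause, although the causes may be dependent.

\section{Correlated time-dependent Gamma frailty model}

Relatives share only part of their frailty. Following the additive construction of Yashin et al.\ (1995), we replace (\ref{shared}), within each group, by
\begin{equation}\label{corr}
\epsilon^{(k)}(x)=\sigma_k^2\{Y_0(x)+Y_k(x)\},\qquad \sigma_k^2=\frac1{\kappa_0+\kappa_k},\qquad k=1,2 .
\end{equation}
The processes $Y_0,Y_1,Y_2$ are independent, and $Y_0$ is a Gamma process with shape $\kappa_0>0$ and correlation kernel $R$. The individual components $Y_1,Y_2$ are any non-negative, measurable, mean-square continuous processes such that, for constants $\kappa_k\ge0$,
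\begin{equation}\label{indiv}
\E\,Y_k(x)=\kappa_k\quad(x\in\T),\qquad \Cov(Y_k(x),Y_k(y))=\kappa_kR(x,y)^2\quad(x,y\in\T_0).
\end{equation}
Condition (\ref{indiv}) holds if $Y_k$ is a Gamma process with shape $\kappa_k$ whose correlation kernel agrees with $R$ at time zero. For a group with one cause, it holds whenever $Y_k$ has Gamma$(\kappa_k,1)$ marginals, whatever its serial dependence.

At time zero, the two frailties for a given cause have variances $\sigma_1^2,\sigma_2^2$ and correlation $\rho=\kappa_0\sigma_1\sigma_2$. With Gamma$(\kappa_k,1)$ marginals this is true at all times. Put $\mu^{(k)}=\sigma_k^2h^{(k)}dx$ and define $G$ as in (\ref{G}). The three components remain independent under $\E_{s,t}$, so
\begin{equation}\label{Gcorr}
\Gamma=\rho\sigma_1\sigma_2\,G^2 .
\end{equation}

\begin{theorem}\label{thmcorr}
Within the family (\ref{corr})--(\ref{indiv}) with baseline hazards in $\mathcal H$ and resolvent-positive $R$, the baseline hazards and the parameters $\sigma_1,\sigma_2,\rho$ and $R$ of every group are identifiable. Within the subfamily in which $Y_1,Y_2$ are Gamma processes with kernel $R$, the joint law of the frailty processes and the function (\ref{latent}) are identifiable.
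\end{theorem}

\begin{proof}
Take two equivalent models, with $v_k$ as in Lemma \ref{obs} and $u_k=e^{v_k/2}$. As before, (\ref{Gcorr}) gives
\begin{equation}\label{start}
\rho\sigma_1\sigma_2=\tilde\rho\tilde\sigma_1\tilde\sigma_2,\qquad G(x,y)=u_1(x)u_2(y)\tilde G(x,y).
\end{equation}
In particular, the numbers $\gamma_{il}=R((0,i),(0,l))^2$ are the same in both models. Put $\beta_k=\tilde\sigma_k^2/\sigma_k^2$, so that $\tilde\mu^{(k)}=\beta_ke^{v_k}\mu^{(k)}$. It suffices to show that $\beta_1=\beta_2=1$. Indeed, (\ref{start}) then gives $\rho=\tilde\rho$, and Proposition \ref{core} gives $R=\tilde R$ and $v_k=0$. The three shapes are functions of $(\sigma_1,\sigma_2,\rho)$, so the second assertion also follows.

Suppose that $(\beta_1,\beta_2)\ne(1,1)$, and define
\begin{gather*}
\alpha_{ki}(s)=\sum_l\gamma_{il}\,\mu^{(k)}([0,s]\times\{l\}),\qquad \xi_{ki}=(\beta_k-1)\alpha_{ki},\\
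\zeta(b)=\sum_{k=1}^2|\beta_k-1|\,\mu^{(k)}(\T_b).
\end{gather*}
Then $\zeta(b)>0$ for $b>0$, and $\zeta(0+)=0$. We derive two incompatible expansions of $v_k(b,i)$ as $b\downarrow0$.

\emph{The marginal hazards.} Let $Z=\int_{\T_b}h^{(k)}\epsilon^{(k)}dz$ and $H=\E Z$. In $L^2$, the ratio $Z/H$ is within $o(1)$ of a convex combination of the variables $\epsilon^{(k)}(0,l)$. Its square is therefore uniformly integrable along any sequence $b\downarrow0$. Since $|e^{-Z}-1+Z|\le Z\min(Z,1)$, we have $e^{-Z}=1-Z+o(H)$ in $L^2$. By (\ref{indiv}), $\Cov(\epsilon^{(k)}(0,i),\epsilon^{(k)}(0,l))=\sigma_k^2\gamma_{il}$. Thus
$$m_k(b,i)=1+\frac{\Cov(\epsilon^{(k)}(b,i),e^{-Z})}{\E e^{-Z}}=1-\alpha_{ki}(b)+o\big(\mu^{(k)}(\T_b)\big).$$
The same holds for $\tilde m_k$ with $\beta_k\alpha_{ki}$ in place of $\alpha_{ki}$. As $v_k=\log(m_k/\tilde m_k)$,
\begin{equation}\label{once}
v_k(b,i)=\xi_{ki}(b)+o\big(\mu^{(k)}(\T_b)\big).
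\end{equation}

\emph{The association.} Let $\hat G$ be formed from $\tilde R$ and the measures $\hat\mu^{(k)}=e^{v_k}\mu^{(k)}$. By (\ref{resolvent}),
$$\tilde G(x,y)-\hat G(x,y)=-\int\tilde R_{\hat\mu_{s,t}}(x,z)\,\tilde R_{\tilde\mu_{s,t}}(z,y)\,(\tilde\mu_{s,t}-\hat\mu_{s,t})(dz).$$
Hence $\|\tilde G-\hat G\|_b=O(\zeta(b))$. If $x=(s,i)$ and $y=(t,i)$ have the same cause and $s,t\le b$, the integrand is $\gamma_{il}+o(1)$ uniformly. For such points,
\begin{equation}\label{hat}
\tilde G(x,y)-\hat G(x,y)=-\xi_{1i}(s)-\xi_{2i}(t)+o(\zeta(b)).
\end{equation}
Apply Proposition \ref{core} to $(R,\mu)$ and $(\tilde R,\hat\mu)$. By (\ref{start}), $\Delta(b)=O(\zeta(b))$, and so $\delta(b)=O(\zeta(b))$. With $a=0$, the right side of (\ref{layer}) is therefore $o(\zeta(b))$. Combining (\ref{layer}), (\ref{start}) and (\ref{hat}), we find
$$u_1(x)u_2(y)\tilde R(x,y)=R(x,y)+\xi_{1i}(s)+\xi_{2i}(t)+o(\zeta(b)).$$
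Here $R(x,y)\to1$. Taking logarithms,
$$\tfrac12v_1(s,i)+\tfrac12v_2(t,i)+\log\frac{\tilde R(x,y)}{R(x,y)}=\xi_{1i}(s)+\xi_{2i}(t)+o(\zeta(b)).$$
The term with the kernels vanishes at $(s,t)=(b,b)$. By symmetry, it also cancels when the equation at $(0,b)$ is subtracted from that at $(b,0)$. This yields the sum and the difference of $v_1(b,i)$ and $v_2(b,i)$, and hence
\begin{equation}\label{twice}
v_k(b,i)=2\xi_{ki}(b)+o(\zeta(b)).
\end{equation}

If $\beta_k\ne1$, the error in (\ref{once}) is $o(\zeta(b))$, and comparison with (\ref{twice}) gives $\xi_{ki}(b)=o(\zeta(b))$. If $\beta_k=1$, then $\xi_{ki}=0$. But $\gamma_{ii}=1$ and $\gamma_{il}\ge0$, so $\sum_{k,i}|\xi_{ki}(b)|\ge\zeta(b)$. This is a contradiction.
\end{proof}

The proofs in Ghosh et al.\ (2024) deduce the frailty variance from the marginal sub-distribution functions alone, which is not possible. In their shared model, let $H$ be the total cumulative baseline hazard. Any $\tilde\sigma$ reproduces the marginal law if the proportions of the causes are kept and $\tilde H$ is defined by
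$$(1+\tilde\sigma^2\tilde H)^{1/\tilde\sigma^2}=(1+\sigma^2H)^{1/\sigma^2}.$$
Their four statements are nevertheless true, as the time-constant cases of Theorems \ref{thmshared} and \ref{thmcorr}, applied for every $\tau$. When the frailty does not depend on the cause, they also allow different sets of causes for the two individuals. In that case we pool the causes, apply our theorems with $L=1$, and recover the proportions of the causes from the marginal hazards.

\section{Shared time-dependent Log-normal frailty model}

A Gaussian process on the log scale allows the frailty variance to change with time, and allows negative dependence between causes. It gives a continuous-time model of the kind considered by Gorfine and Hsu (2011). Let $X$ be a centered measurable Gaussian process on $\T$ with kernel $K$, and let
\begin{equation}\label{logn}
\epsilon^{(1)}(x)=\epsilon^{(2)}(x)=\epsilon(x)=\exp\{X(x)-K(x,x)/2\}.
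\end{equation}
In this section $\mu^{(k)}=h^{(k)}dx$. Put $K^x=K(x,\cdot)$ and
$$\Phi(K,\nu)=-\log\E\exp\Big(-\int\epsilon\,d\nu\Big).$$
By the Cameron--Martin formula, weighting the probability by $\epsilon(x)$ shifts $X$ by $K^x$. Hence, with $\mu=\mu_{s,t}$,
\begin{align}
\log\theta(x,y)&=K(x,y)-\Phi(K,e^{K^x+K^y}\mu)+\Phi(K,e^{K^x}\mu)+\Phi(K,e^{K^y}\mu)-\Phi(K,\mu),\label{theta}\\
\log m_1(x)&=\Phi(K,\mu_{s,0})-\Phi(K,e^{K^x}\mu_{s,0}),\label{marg}
\end{align}
and similarly for $m_2$.

For a second model with $\tilde h^{(k)}=e^{v_k}h^{(k)}$ and $v_k$ continuous, put $D=\tilde K-K$ and
$$\delta(a)=\|D\|_a+\sum_{k=1}^2\|v_k\|_a,\qquad \Delta(a)=\Big\|\log\frac{\tilde\theta}{\theta}\Big\|_a+\sum_{k=1}^2\Big\|\log\frac{e^{v_k}\tilde m_k}{m_k}\Big\|_a .$$
Thus $\Delta$ compares observable quantities, namely the cross-ratios and the marginal cause-specific hazards.

\begin{theorem}\label{thmlogn}
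Consider two models (\ref{logn}) with continuous kernels $K,\tilde K$ and baseline hazards in $\mathcal H$. Assume one of the following.
\begin{itemize}
\item[(i)] $K$ has a positive diagonal, and there are signs $\varsigma_1,\dots,\varsigma_L$ such that the kernel $\varsigma_i\varsigma_jK(x,y)$ is resolvent-positive.
\item[(ii)] $2e^{2\|K\|}\,\bar\mu(\T)<1$.
\item[(iii)] Both $K$ and $\tilde K$ are stationary, that is, functions of $(i,j,t-s)$.
\end{itemize}
If the models are equivalent, then $\tilde K=K$ and $\tilde h^{(k)}=h^{(k)}$ for $k=1,2$. Moreover, there is $C'$, depending only on the first model, with the following property. If $\tilde h^{(k)}=e^{v_k}h^{(k)}$ with $v_k$ continuous and $\Delta(\tau)\le1/C'$, then $\delta(\tau)\le C'\Delta(\tau)$.
\end{theorem}

Conditions (i) and (ii) do not restrict the competing kernel. For the proof, fix $x,y$ and $\mu=\mu_{s,t}$. Let $Q_x$, $Q_y$ and $Q_{xy}$ be the expectations under the probabilities with densities proportional to $\exp(-\int\epsilon\,d\mu)$ times $\epsilon(x)$, $\epsilon(y)$ and $\epsilon(x)\epsilon(y)$, respectively. With $\psi=K^x$, $K^y$ and $K^x+K^y$ in the three cases, the Cameron--Martin formula gives
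\begin{equation}\label{Qeps}
Q\epsilon(z)=\frac{\E[e^{\psi(z)}\epsilon(z)\exp(-\int e^\psi\epsilon\,d\mu)]}{\E\exp(-\int e^\psi\epsilon\,d\mu)} .
\end{equation}
This is bounded and continuous in $(x,y,z)$. Define the signed measures
$$\Pi_{x,y}(dz)=\{Q_{xy}\epsilon(z)-Q_y\epsilon(z)\}\,\mu(dz),\qquad \Pi'_{x,y}(dz)=\{Q_{xy}\epsilon(z)-Q_x\epsilon(z)\}\,\mu(dz).$$
The first records how a failure at $x$ changes the expected past hazard of the pair.

\begin{lemma}\label{weight}
Under (i) or (ii), there are a continuous function $W>0$ on $\T$ and a number $q<1$ such that
$$\int W\,d|\Pi_{x,y}|\le q\,W(x)\qquad\text{for all }x,y\in\T .$$
\end{lemma}

\begin{proof}
A non-negative variable $Z$ is non-positively correlated with $e^{-Z}$. So (\ref{Qeps}) gives $\int Q\epsilon\,d\mu\le\int e^\psi d\mu\le e^{2\|K\|}\bar\mu(\T)$. Under (ii), we may therefore take $W=1$.

Assume (i), and write $\varsigma(x)=\varsigma_i$. We first show that, for all $z$,
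\begin{equation}\label{fkg}
\varsigma(x)\varsigma(z)\Cov_{Q_y}(\epsilon(x),\epsilon(z))\ge0,\qquad \varsigma(x)\varsigma(z)\Cov_{Q_y}(\epsilon(x),X(z))\ge0 .
\end{equation}
We use the FKG inequality in the form given by Karlin and Rinott (1980). It states that, if a density $f$ on $\mathbb R^n$ satisfies $f(p\vee p')f(p\wedge p')\ge f(p)f(p')$, then any two increasing square-integrable functions have non-negative covariance.

First replace $\mu$ by a finitely supported measure. Let $V$ be the vector of the variables $\varsigma(w)X(w)$, where $w$ runs over the support together with $x,y,z$. Let $\Sigma$ be its covariance matrix. Add independent $N(0,\eta)$ noise to each coordinate. The precision matrix becomes
$$(\Sigma+\eta I)^{-1}=\eta^{-1}I-\eta^{-2}\,\Sigma(I+\Sigma/\eta)^{-1}.$$
The matrix $\Sigma(I+\Sigma/\eta)^{-1}$ is the resolvent for the measure with mass $1/\eta$ at each point, so its entries are non-negative by (i). Thus the precision matrix has non-positive off-diagonal entries, and the Gaussian density satisfies the FKG condition. The condition is preserved under the weight defining $Q_y$, which is a product of positive functions of single coordinates. Both $\varsigma(w)\epsilon(w)$ and $\varsigma(w)X(w)$ are increasing functions of $V_w$. Letting $\eta\downarrow0$ proves (\ref{fkg}) for finitely supported measures.

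Now let such measures $\mu_n$ converge weakly to $\mu$. Since $\E[\epsilon(z)\epsilon(w)]=e^{K(z,w)}$ is continuous, $\int\epsilon\,d\mu_n\to\int\epsilon\,d\mu$ in $L^2$. Dominated convergence gives (\ref{fkg}).

For a random variable $U$ we have $Q_{xy}U-Q_yU=\Cov_{Q_y}(\epsilon(x),U)/Q_y\epsilon(x)$. The first inequality in (\ref{fkg}) thus gives $|\Pi_{x,y}|(dz)=\varsigma(x)\varsigma(z)\Pi_{x,y}(dz)$. Gaussian integration by parts gives
$$QX(w)=\psi(w)-\int K(w,z)\,Q\epsilon(z)\,\mu(dz).$$
Subtract this identity for $Q_y$ from that for $Q_{xy}$, and multiply by $\varsigma(x)\varsigma(w)$. Since $\varsigma(w)\varsigma(z)K(w,z)=|K(w,z)|$, we obtain
$$|K(w,x)|-\int|K(w,z)|\,|\Pi_{x,y}|(dz)=\varsigma(x)\varsigma(w)\frac{\Cov_{Q_y}(\epsilon(x),X(w))}{Q_y\epsilon(x)}\ \ge0 .$$
The left side is continuous in $w$. The right side is strictly positive at $w=x$, because $X(x)$ is non-degenerate. Put $W(x)=\int|K(w,x)|\,dw>0$. Integration over $w$ gives $\int W\,d|\Pi_{x,y}|<W(x)$. Both sides are continuous on the compact set $\T^2$, which proves the lemma.
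\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlogn}]
By Lemma \ref{obs}, equivalent models have continuous $v_k$ and $\Delta(\tau)=0$. So it suffices to prove the last assertion, for which we use Lemma \ref{cont}. At time zero $\log\theta=K$ and $m_k=1$, so $\delta(0)=\Delta(0)$. Let $a\le b$ with $\delta(b)\le1$. Splitting $\T_b$ into $\T_a$ and its complement shows that
\begin{equation}\label{small}
\iint_{\T_b^2}|D|\,d\bar\mu\,d\bar\mu\approx0,\qquad \|\tilde\mu_{s,t}-\mu_{s,t}\|\approx0\quad(s,t\le b).
\end{equation}

\emph{Step 1: linearization.} Let $\epsilon_p$ be the process (\ref{logn}) with kernel $K+pD$, $0\le p\le1$. For finitely supported $\nu$ on $\T_b$, the Gaussian interpolation formula (Kahane, 1985) reads
$$\frac d{dp}\,\E e^{-\int\epsilon_pd\nu}=\frac12\iint D(z,w)\,\E\big[\epsilon_p(z)\epsilon_p(w)e^{-\int\epsilon_pd\nu}\big]\,\nu(dz)\nu(dw).$$
The expectation on the right is at most $e^{\|K\|+1}$, and $\E e^{-\int\epsilon_pd\nu}\ge e^{-\|\nu\|}$ by Jensen's inequality. Hence, for $\nu$ of bounded mass,
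$$|\Phi(\tilde K,\nu)-\Phi(K,\nu)|\le C\iint|D|\,d\nu\,d\nu .$$
This extends to all such measures on $\T_b$ by weak approximation, as in Lemma \ref{weight}. Also, along a segment from $\nu$ to $\nu'$, the first two derivatives of $\Phi(K,\cdot)$ are a tilted mean and minus a tilted variance of $\int\epsilon\,d(\nu'-\nu)$. For bounded masses they are at most $C\|\nu'-\nu\|$ and $C\|\nu'-\nu\|^2$ in absolute value.

Let $x,y\in\T_b$, let $\psi$ and $Q$ be as in (\ref{Qeps}), and let $\tilde\psi$ be the counterpart of $\psi$ for $\tilde K$. Then $\|\tilde\psi-\psi\|_b\le2\delta(b)$. Change in turn $\tilde K$ to $K$, $\tilde\mu$ to $\mu$, and $\tilde\psi$ to $\psi$. The preceding bounds and (\ref{small}) give
$$\Phi(\tilde K,e^{\tilde\psi}\tilde\mu)-\Phi(K,e^\psi\mu)\approx\int(\tilde\psi-\psi)\,Q\epsilon\,d\mu,\qquad \Phi(\tilde K,\tilde\mu)\approx\Phi(K,\mu).$$
Substituting in (\ref{theta}), and using $\log\tilde\theta\approx\log\theta$, we obtain
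\begin{equation}\label{linear}
D(x,y)\approx\int D(z,y)\,\Pi_{x,y}(dz)+\int D(x,z)\,\Pi'_{x,y}(dz).
\end{equation}
The measures $\Pi_{x,y}$ and $\Pi'_{x,y}$ are carried by $\T_b$, and their densities with respect to $\bar\mu$ are bounded by a constant. The same argument applied to (\ref{marg}) gives
\begin{equation}\label{vlin}
v_k(x)\approx\int_{\T_b}D(x,z)\,g_{k,x}(z)\,\bar\mu(dz),\qquad\text{with }|g_{k,x}|\le C .
\end{equation}

\emph{Step 2: the new layer against the past.} Let $x\in\T_a$ and $y\in\T_b$. The second integral in (\ref{linear}) is then $\approx0$, and so is the part of the first over $\T_b\setminus\T_a$. Thus
\begin{equation}\label{fred}
D(x,y)\approx\int_{\T_a}D(z,y)\,\Pi_{x,y}(dz).
\end{equation}
Under (i) or (ii), put $M_y=\sup_{z\in\T_a}|D(z,y)|/W(z)$. By Lemma \ref{weight}, the integral in (\ref{fred}) is at most $qM_yW(x)$ in absolute value. Dividing by $W(x)$ and taking the supremum over $x$ gives $(1-q)M_y\approx0$.

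Under (iii), let $z=(r,l)\in\T_a$. If $r\ge b-a$, then $|t-r|\le a$, and stationarity gives $|D(z,y)|\le\delta(a)$. The remaining points $z$ have $\bar\mu$-measure at most $\omega(b-a)$. So the integral in (\ref{fred}) is $\approx0$.

In all three cases, $D\approx0$ on $\T_a\times\T_b$.

\emph{Step 3: conclusion.} By Step 2 and the symmetry of $D$, we have $\int_{\T_b}|D(x,z)|\,\bar\mu(dz)\approx0$ for every $x\in\T_b$. Now (\ref{linear}) and (\ref{vlin}) give $D\approx0$ on $\T_b^2$ and $v_k\approx0$ on $\T_b$. This is (\ref{step}), and Lemma \ref{cont} completes the proof.
\end{proof}

\section{Concluding remarks}

Within the Gamma and Log-normal families, and under the stated conditions on the kernel, identifiability does not require frailty to be fixed for life. Pairs determine how long shared frailty persists and how it links different causes at different ages. In the correlated Gamma model, the parameter $\rho$ used in twin studies remains identifiable when the shared and individual components evolve in different, unknown ways.

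The results use only the data up to time $\tau$, and apply on the whole time axis if their assumptions hold for every $\tau$. They also apply under right censoring that is independent of the failure times and causes, provided both censoring times exceed $\tau$ with positive probability. Indeed, such censoring leaves unchanged the hazards in the proof of Lemma \ref{obs}.

Theorem \ref{thmlogn} has a consequence for estimation. Assume its conditions, and restrict the baseline hazards to be continuous and positive. Suppose that the logarithms of the cross-ratio and of the marginal hazards are estimated uniformly with error $O_p(r_n)$, where $r_n\to0$. Then any model allowed by the theorem that fits these estimates to within $O_p(r_n)$ recovers the kernel and the log baseline hazards at the same rate.

Several questions remain. We do not know whether the Log-normal model is identifiable for every continuous kernel over a long follow-up period, and we have not treated its correlated version. Theorem \ref{nonid} shows that the Gamma model needs a condition on the kernel, but not that resolvent-positivity is the weakest one. Theorem \ref{thmcorr} makes no claim about the dynamics of unrestricted individual components. Kernels with jumps, such as those of piecewise constant frailty, are not covered.

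\section{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society, Series B, 65, 701--710.

Bandeen-Roche, K., and Liang, K. Y. (2002). Modelling multivariate failure time associations in the presence of a competing risk. Biometrika, 89, 299--314.

Bapat, R. B. (1989). Infinite divisibility of multivariate gamma distributions and M-matrices. Sankhy\=a A, 51, 73--78.

Begun, A., and Yashin, A. (2019). Study of the bivariate survival data using frailty models based on L\'evy processes. AStA Advances in Statistical Analysis, 103, 37--67.

Bellman, R. (1957). Functional equations in the theory of dynamic programming VII: A partial differential equation for the Fredholm resolvent. Proceedings of the American Mathematical Society, 8, 435--440.

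Botosaru, I. (2020). Nonparametric analysis of a duration model with stochastic unobserved heterogeneity. Journal of Econometrics, 217, 112--139.

Eisenbaum, N., and Kaspi, H. (2006). A characterization of the infinitely divisible squared Gaussian processes. Annals of Probability, 34, 728--742.

Ghosh, B., Dewanji, A., and Das, S. (2024). Model identifiability for bivariate failure time data with competing risk: Non-parametric cause-specific hazards and Gamma frailty. arXiv preprint, May 2024.

Gjessing, H. K., Aalen, O. O., and Hjort, N. L. (2003). Frailty models based on L\'evy processes. Advances in Applied Probability, 35, 532--550.

Gorfine, M., and Hsu, L. (2011). Frailty-based competing risks model for multivariate survival data. Biometrics, 67, 415--426.

Griffiths, R. C. (1984). Characterization of infinitely divisible multivariate gamma distributions. Journal of Multivariate Analysis, 15, 13--20.

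Henderson, R., and Shimakura, S. (2003). A serially correlated gamma frailty model for longitudinal count data. Biometrika, 90, 355--366.

Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. Review of Economic Studies, 60, 241--246.

Iachine, I. A. (2004). Identifiability of bivariate frailty models. Preprint 5, University of Southern Denmark.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. Annales des Sciences Math\'ematiques du Qu\'ebec, 9, 105--150.

Karlin, S., and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I: Multivariate totally positive distributions. Journal of Multivariate Analysis, 10, 467--498.

McCullagh, P., and M{\o}ller, J. (2006). The permanental process. Advances in Applied Probability, 38, 873--888.

M{\o}ller, J., Syversveen, A. R., and Waagepetersen, R. P. (1998). Log Gaussian Cox processes. Scandinavian Journal of Statistics, 25, 451--482.

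Oakes, D. (1989). Bivariate survival models induced by frailties. Journal of the American Statistical Association, 84, 487--493.

Paik, M. C., Tsai, W. Y., and Ottman, R. (1994). Multivariate survival analysis using piecewise gamma frailty. Biometrics, 50, 975--988.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. Proceedings of the National Academy of Sciences, 72, 20--22.

Vere-Jones, D. (1997). Alpha-permanents and their applications to multivariate gamma, negative binomial and ordinary binomial distributions. New Zealand Journal of Mathematics, 26, 125--149.

Woodbury, M. A., and Manton, K. G. (1977). A random-walk model of human mortality and aging. Theoretical Population Biology, 11, 37--48.

Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1994). A duality in aging: The equivalence of mortality models based on radically different concepts. Mechanisms of Ageing and Development, 74, 1--14.

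Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1995). Correlated individual frailty: An advantageous approach to survival analysis of bivariate data. Mathematical Population Studies, 5, 145--159.

Yau, K. K. W., and McGilchrist, C. A. (1998). ML and REML estimation in survival analysis with time dependent correlated frailty. Statistics in Medicine, 17, 1201--1213.

\endgroup
\end{document}
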